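# EXISTENCE AND NON EXISTENCE FOR NON CONVEX PROBLEMS ON LACUNARY SPACES

Claude

*Autonomous unpublished manuscript*

We minimize non convex integral functionals, with at least linear growth, over the functions whose Fourier spectrum lies in a symmetric Hadamard lacunary set $\Lambda$. The minimum always exists if every countable system of linear Diophantine equations which is finitely solvable in $\Lambda$ is solvable in $\Lambda$. This condition is also necessary when the functions may have countably many components. For frequencies of the form $c\theta^k+O(1)$, finitely many components are enough to make it necessary.

## Introduction.

Caligaris [1] proves existence theorems for the problem

$$\text{Minimize}\ \Big\{I_f(x)=\int_0^1 f(t,x(t))\,dt\ :\ x\in\mathcal N\Big\}\tag{1}$$

with $f$ non convex, first on the decomposable space $L^1$ and then on its subspace $L^1_0$ of functions with mean zero. The second space is obtained by suppressing one Fourier coefficient. It still allows enough cutting and pasting for an argument of Lyapunov type.

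We ask what happens when almost all the coefficients are suppressed, so that $\mathcal N$ consists of the real series with frequencies $\pm\lambda_k$, where $\lambda_{k+1}/\lambda_k\ge q>1$. Nothing is then left of decomposability: two such series which agree on a set of positive measure coincide [2, Ch. V]. Compactness is missing too, since $\cos 2\pi\lambda_kt$ converges weakly but not strongly.

Nevertheless, under an arithmetical condition on the frequencies, problem (1) has a solution for every normal integrand with at least linear growth (theorem 2). The condition is necessary if $x$ may have countably many components (corollary 5). For $x$ with values in $\mathbf R^n$, $n$ finite, we obtain the following.

- Existence holds for all $n$ on every tail of the sequence $\lfloor\theta^k\rfloor$, $\theta>1$, if and only if $\theta$ is transcendental.
- It holds for all $n$ on the Lucas numbers $2,1,3,4,7,\dots$. It fails on the Fibonacci numbers for $n\ge6$ and on the powers of $2$ for $n\ge4$.
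- In the last two cases it is restored by admitting the frequency $0$. Thus the constraint $\int x=0$, harmless under the superlinear growth assumed in [1], can be the only obstruction.
- On the frequencies $2,3,5,8,13,\dots$ even the scalar functional $\int(x^4-x^3)$ has no minimum.

## Notations and preliminary facts.

Throughout, $\lambda_1<\lambda_2<\dots$ are positive integers with $\lambda_{k+1}\ge q\lambda_k$ for some $q>1$. The set $\Lambda$ is either $\{\pm\lambda_k\}$ or $\{\pm\lambda_k\}\cup\{0\}$, and $\Lambda_+=\{\lambda_k\}$. With $\kappa=1-1/q$ we have

$$|\lambda+\mu|\ge\kappa\max\{|\lambda|,|\mu|\}\qquad\text{if }\lambda,\mu\in\Lambda,\ \lambda+\mu\ne0.\tag{2}$$

We write $\mathbf T$ for the unit circle, $e_N(t)=e^{2\pi iNt}$ and $\hat x(N)=\int_0^1xe_{-N}\,dt$.

Let $1\le n\le\infty$, where $\mathbf R^\infty$ carries the product topology. The space $L^1_\Lambda(0,1,\mathbf R^n)$ consists of the functions whose components $x^\ell$ are integrable and have spectrum in $\Lambda$. A normal integrand is a Lebesgue $\otimes$ Borel measurable function $f:[0,1]\times\mathbf R^n\to\mathbf R\cup\{+\infty\}$ which is lower semicontinuous in the second variable. The linear growth condition is

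$$(L.G.C.)\qquad \forall\ell\quad\exists\,\rho_\ell>0,\ \gamma_\ell\in L^1(0,1,\mathbf R):\qquad f(t,v)\ge\rho_\ell|v^\ell|-\gamma_\ell(t).$$

For finite $n$ this is equivalent to condition (M.B.G.C.) of [1], which is shown there to be sufficient on $L^1$ and insufficient on $L^1_0$. We say that $\Lambda$ has property $(E_n)$ if $I_f$ attains its infimum on $L^1_\Lambda(0,1,\mathbf R^n)$ for every normal integrand satisfying (L.G.C.).

Let $\mathbf A$ be the group of finitely supported sequences of integers. For $a\in\mathbf A$ put $a\cdot u=\sum a_ju_j$ and $z^a=\prod z_j^{a_j}$. A *system* is a countable family of equations

$$a_s\cdot u=b_s,\qquad a_s\in\mathbf A,\ b_s\in\mathbf Z,\tag{3}$$

in the unknowns $u_1,u_2,\dots$. It is *finitely solvable* in $\Lambda$ if each finite subfamily has a solution with all $u_j\in\Lambda$. The arithmetical compactness condition is

$$(A.C.)\qquad\text{every system which is finitely solvable in }\Lambda\text{ is solvable in }\Lambda.$$

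It is an instance of the equational compactness of Mycielski [3].

We use three known results.

**(Z)** [2, Ch. V] For every $p<\infty$ there is $C$ such that $\|x\|_p\le C\|x\|_1$ on $L^1_\Lambda(0,1,\mathbf R)$.

**(S)** (Sidon, [2, Ch. VI]) A bounded function with spectrum in $\Lambda$ has an absolutely convergent Fourier series.

**(Y)** Let $x_m:[0,1]\to\mathbf R^n$ be measurable, and let $X$ be a jointly measurable random function from $[0,1]$ to $\mathbf R^n$. Suppose that

$$\int_0^1e^{i\xi\cdot x_m}e_N\,dt\to\mathbf E\int_0^1e^{i\xi\cdot X}e_N\,dt\tag{4}$$

for all $N\in\mathbf Z$ and all finitely supported $\xi\in\mathbf R^n$. Then $\mathbf E\,I_f(X)\le\liminf I_f(x_m)$ for every normal integrand bounded below by an integrable function of $t$.

Indeed, by Lévy's continuity theorem, (4) gives the weak convergence of the laws of $(t,x_m(t))$. Since the first marginal is fixed, $x_m$ generates the Young measure $t\mapsto\operatorname{law}X(t)$. Thus (Y) is the lower semicontinuity theorem for Young measures on a Polish space [4], [5].

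## Non convex problems on lacunary spaces.

We need a version of the central limit theorem of Salem and Zygmund [6] which controls all Fourier coefficients at once. The proof follows their product method.

**LEMMA 1.** *Let $r_m\in L^1_\Lambda(0,1,\mathbf R)$ have mean zero, and suppose that $\|r_m\|_2\to\sigma<\infty$ and $\sup_\lambda|\hat r_m(\lambda)|\to0$. Then*

$$\int_0^1e^{ir_m}dt\to e^{-\sigma^2/2},\qquad\sup_{N\ne0}\Big|\int_0^1e^{ir_m}e_N\,dt\Big|\to0.$$

*Proof.* Taking partial sums, we may assume that each $r_m$ is a trigonometric polynomial. Put $M=\sup\|r_m\|_2$, drop the index $m$, and let $\delta=\sup|\hat r|$. Fix positive integers $L\ge2$ and $p$ with $\kappa q^{p+1}\ge6$.

Cut $\Lambda_+$ into consecutive groups of $p$ terms. The groups whose numbers lie in a suitable residue class modulo $L$ carry, together with their negatives, at most $1/L$ of $\|r\|_2^2$. Deleting them from $r$ leaves a function $y$ with

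$$\|r-y\|_2^2=\|r\|_2^2-\|y\|_2^2\le M^2/L.\tag{5}$$

Write $y=\sum Y_h$, where the blocks $Y_h$ correspond to the successive runs of surviving frequencies. Then $\|Y_h\|_\infty\le\eta:=2pL\delta$.

Suppose that the $h$-th run goes from $\alpha_h$ to $\beta_h$. By (2), the non zero frequencies of $Y_h$ and $Y_h^2$ have modulus in $[\kappa\alpha_h,2\beta_h]$, and $\kappa\alpha_{h+1}\ge6\beta_h$. Hence, if such frequencies are picked from distinct blocks, the sum of all but the last has modulus at most half that of the last. For $P_h=\prod_{h'\le h}(1+iY_{h'})$ it follows that

$$\int P_h=1,\qquad\|P_h\|_2^2=\prod_{h'\le h}\big(1+\|Y_{h'}\|_2^2\big)\le e^{M^2}.$$

The full product is $P=1+\sum iY_hP_{h-1}$, with $P_0=1$. A frequency $\lambda$ of $Y_h$ can contribute to $\hat P(N)$ through the term $iY_hP_{h-1}$ only if $|N-\lambda|\le|\lambda|/2$. At most $1+\log3/\log q$ elements of $\Lambda$ satisfy this inequality, so

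$$\sup_{N\neq0}|\hat P(N)|\le(1+\log3/\log q)\,e^{M^2/2}\,\delta.\tag{6}$$

Let $Q=\sum Y_h^2$. The functions $Y_h^2-\|Y_h\|_2^2$ are orthogonal, and therefore $\|Q-\|y\|_2^2\|_2\le\eta M$. When $\eta\le1/2$, the expansion of $\log(1+iY_h)$ gives

$$e^{iy}=Pe^{-Q/2+W},\qquad|W|\le\eta Q.$$

The exponential is $1$-Lipschitz on the left half plane. By the Cauchy–Schwarz inequality,

$$\big\|e^{iy}-e^{-\|y\|_2^2/2}P\big\|_1\le e^{M^2/2}\,\eta\,(M^2+M).\tag{7}$$

The lemma follows from (5), (6) and (7), letting first $m\to\infty$ and then $L\to\infty$. ■

**THEOREM 2.** *If $\Lambda$ satisfies (A.C.), then it has property $(E_n)$ for every $n\le\infty$.*

*Proof.* Let $f$ satisfy (L.G.C.). We may assume that $\inf I_f<+\infty$. Let $x_m$ be a minimizing sequence with finite values. By (L.G.C.) and (Z) there are constants $M_\ell>0$ with $\|x_m^\ell\|_2\le M_\ell$. We shall construct a random element $X$ of $L^1_\Lambda(0,1,\mathbf R^n)$ which satisfies (4) along a subsequence.

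*Step 1: the large coefficients.* The weights

$$w_m(\lambda)=\sum_\ell2^{-\ell}M_\ell^{-2}|\hat x_m^\ell(\lambda)|^2,\qquad\lambda\in\Lambda_+,$$

have sum at most $1$. Choose distinct $\mu_{m,1},\mu_{m,2},\ldots\in\Lambda_+$, each maximizing $w_m$ among the frequencies not yet chosen, and put $\mu_m=(\mu_{m,j})_j$. Outside the first $J$ of these frequencies, $w_m\le1/J$.

By a diagonal argument we may assume that:

- $\hat x_m(0)\to c_0$ and $2\hat x_m(\mu_{m,j})\to c_j$ componentwise;
- for every $a\in\mathbf A$, either $a\cdot\mu_m$ is eventually constant or $|a\cdot\mu_m|\to\infty$.

By Fatou's lemma $\sum_j|c_j^\ell|^2<\infty$. Note that $c_0=0$ if $0\notin\Lambda$. Choose $J_m\to\infty$ so slowly that $\sum_{j\le J_m}|2\hat x^\ell_m(\mu_{m,j})-c^\ell_j|^2\to0$ for every $\ell$.

Let $r_m$ be what remains of $x_m$ after deleting the frequencies $0$ and $\pm\mu_{m,j}$, $j\le J_m$. For every $\ell$ we have $\sup_\lambda|\hat r_m^\ell(\lambda)|\to0$ and

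$$\lim_{J\to\infty}\limsup_{m\to\infty}\Big\|x_m^\ell-c_0^\ell-\sum_{j=1}^{J}\operatorname{Re}(c_j^\ell e_{\mu_{m,j}})-r_m^\ell\Big\|_2=0.\tag{8}$$

Passing to a further subsequence, $\int r_m^\ell r_m^{\ell'}\to\Sigma_{\ell\ell'}$, where $\Sigma$ is positive semidefinite.

*Step 2: the random function.* Let $R$ be the subgroup of those $a\in\mathbf A$ for which $a\cdot\mu_m$ is eventually equal to a constant $b(a)$. The system

$$a\cdot u=b(a),\qquad a\in R,$$

is finitely solvable in $\Lambda$, by the $\mu_m$ themselves. By (A.C.) it has a solution $u$ in $\Lambda$. The $u_j$ need not be distinct.

Let $\omega$ be distributed according to the Haar probability of the compact group

$$\{\omega\in\mathbf T^{\mathbf N}:\omega^a=1\ \ \forall a\in R\}.$$

By Pontryagin duality, $\mathbf E\,\omega^a$ is $1$ for $a\in R$ and $0$ otherwise. Consequently, for $a\in\mathbf A$ and $N\in\mathbf Z$,

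$$\mathbf E\int_0^1\omega^ae_{a\cdot u+N}\,dt=\begin{cases}1&\text{if eventually }a\cdot\mu_m+N=0,\\0&\text{if eventually }a\cdot\mu_m+N\ne0,\end{cases}\tag{9}$$

and one of these two cases always occurs.

Let $A,B$ be centered Gaussian vectors in $\mathbf R^n$ with covariance $\Sigma$, independent of each other and of $\omega$. Define

$$g(t)=A\cos2\pi\lambda_1t+B\sin2\pi\lambda_1t,\qquad X=c_0+\sum_{j\ge1}\operatorname{Re}(c_j\omega_je_{u_j})+g.$$

The $\mu_{m,j}$ are positive and distinct. So (9) shows that the functions $\omega_je_{u_j}(t)$ and their conjugates form an orthonormal family in the variables $(t,\omega)$. Each component of the series therefore converges in $L^2$ of the product space, and along a subsequence it converges almost surely in $L^2(0,1)$. Hence $X\in L^1_\Lambda(0,1,\mathbf R^n)$ almost surely.

*Step 3: passage to the limit.* For each $t$, the vector $g(t)$ is Gaussian with covariance $\Sigma$. Lemma 1, applied to $\xi\cdot r_m$, and (9) give

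$$\int_0^1e^{i\xi\cdot r_m}\,\psi\big((e_{\mu_{m,j}})_j\big)\,e_N\,dt\to\mathbf E\int_0^1e^{i\xi\cdot g}\,\psi\big((\omega_je_{u_j})_j\big)\,e_N\,dt$$

when $\psi(z)=z^a$. By the Stone–Weierstrass theorem this holds for every continuous $\psi$ on $\mathbf T^{\mathbf N}$. Take

$$\psi(z)=\exp\Big(i\xi\cdot\Big(c_0+\sum_{j=1}^J\operatorname{Re}(c_jz_j)\Big)\Big)$$

and let $J\to\infty$. Using (8) we obtain (4).

By (Y), $\mathbf E\,I_f(X)\le\inf I_f$. Since $X$ is almost surely admissible, it is almost surely a minimizer. ■

This theorem cannot be reached by convexification. Suppose that (A.C.) holds and $0\notin\Lambda$, and let $f(v)=(v^2-1)^2$. If $I_f(x)=0$, then $x$ is continuous by (S), hence identically $1$ or $-1$, which is impossible. Thus $\min I_f>0=\min I_{f^{**}}$. In particular the inclusion of ranges $R(I_{f^{**}})\subset R(I_f)$, on which [1] relies, is false here.

## Non convex problems without a minimum.

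For the converse we encode a system in an integrand. The next lemma lets a pointwise constraint select a single frequency. We identify $\mathbf R^2$ with $\mathbf C$.

**LEMMA 3.** *If $x\in L^1_\Lambda(0,1,\mathbf R^2)$ and $|x|=1$ a.e., then $x^1+ix^2=\omega e_u$ for some $\omega\in\mathbf T$ and $u\in\Lambda$.*

*Proof.* With the bilinear dot product of $\mathbf C^2$ we have

$$\sum_{\lambda'+\mu'=N}\hat x(\lambda')\cdot\hat x(\mu')=0\qquad\forall N\ne0.\tag{10}$$

Put $\varepsilon=\kappa/3$ and fix $\lambda\in\Lambda_+$. Let $\mu\in\Lambda$ with $|\mu|\le\varepsilon\lambda$, and suppose that $\lambda+\mu=\lambda'+\mu'$, where $\lambda',\mu'\in\Lambda$ and $|\mu'|\le|\lambda'|$.

If $|\mu'|\le\varepsilon\lambda$, then $|\lambda'-\lambda|<\kappa\lambda$, so $\lambda'=\lambda$ by (2). Otherwise (2) shows that $|\lambda'|$ and $|\mu'|$ both lie in $[\varepsilon\lambda,2\lambda/\kappa]$. The number of such pairs is bounded by a constant $C_q$ depending only on $q$. Hence (10) gives

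$$\hat x(\lambda)\cdot\hat x(\mu)=\hat x(\lambda)\cdot\hat x(-\mu)=0$$

for all but at most $C_q$ of the $\mu\in\Lambda_+$ with $\mu\le\varepsilon\lambda$.

These two equalities mean that $V_\lambda\perp V_\mu$, where $V_\lambda\subset\mathbf R^2$ is spanned by the real and imaginary parts of $\hat x(\lambda)$. Suppose that infinitely many $V_\lambda$ are non zero, and pick a unit vector in each. Infinitely many of these vectors are at mutual distance less than $1$, so no two of them are orthogonal. Taking $\lambda$ large among their indices gives a contradiction.

Thus $z=x^1+ix^2$ is a trigonometric polynomial. If its extreme frequencies $u\le u'$ were distinct, $|z|^2$ would have a non zero coefficient at $u'-u$. ■

We say that the system (3) has *at most $d$ degrees of freedom* if, after renumbering the unknowns, for each $j>d$ some integer combination of its equations reads

$$D_ju_j=D_{j0}+D_{j1}u_1+\dots+D_{jd}u_d,\qquad D_j\ge1.\tag{11}$$

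**THEOREM 4.** *Suppose that the system (3) is finitely solvable, but not solvable, in $\Lambda$.*

*(a) Property $(E_\infty)$ fails.*

*(b) If the system has at most $d$ degrees of freedom, then $(E_n)$ fails for every finite $n\ge2d+2$. The integrand can be taken continuous, with $\frac12|v|^2-C\le f(t,v)\le2|v|^2+C$. If all $b_s=0$, it can be taken independent of $t$.*

*Proof.* Consider the compact group

$$G=\{(\tau,z)\in\mathbf T\times\mathbf T^{\mathbf N}:z^{a_s}=\tau^{b_s}\ \ \forall s\}.$$

In case (a) let $\Phi(z)=z\in\mathbf C^{\mathbf N}=\mathbf R^\infty$, and write $|v|^2=\sum2^{-j}|v_j|^2$. In case (b) choose $\eta_j>0$ with $\sum_{l>j}\eta_l<\eta_j/D_j$, and let

$$\Phi(z)=\Big(z_1,\dots,z_d,\sum_{j>d}\eta_jz_j\Big)\in\mathbf C^{d+1}\subset\mathbf R^n.$$

In both cases put

$$f(t,v)=\min\big\{|e_1(t)-\tau|^2+|v-\Phi(z)|^2:(\tau,z)\in G\big\}.$$

This function is lower semicontinuous and satisfies (L.G.C.). In case (b) it has the further properties stated.

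Let $\mu_m$ solve the first $m$ equations in $\Lambda$, and let $x_m=\Phi((e_{\mu_{m,j}})_j)$, which belongs to $L^1_\Lambda(0,1,\mathbf R^n)$. The points $(e_1(t),(e_{\mu_{m,j}}(t))_j)$ lie in the compact set defined by the first $m$ equations of $G$, and these sets decrease to $G$. So $f(t,x_m(t))\to0$ uniformly, and $\inf I_f=0$.

Suppose that $I_f(x)=0$. We shall find $\omega_j\in\mathbf T$ and $u_j\in\Lambda$ such that

$$\big(e_1(t),(\omega_je_{u_j}(t))_j\big)\in G\qquad\text{for a.e. }t.\tag{12}$$

Then $\omega^{a_s}e_{a_s\cdot u}=e_{b_s}$ for all $s$. Hence $u$ solves (3), which is a contradiction.

In case (a), $(e_1(t),x(t))\in G$ a.e., and lemma 3 gives (12).

In case (b), we first check that $(\tau,z)\mapsto(\tau,\Phi(z))$ is injective on $G$. If $(\tau,z)$ and $(\tau,z')$ have the same image, then by (11) $z_j/z_j'$ is a $D_j$-th root of unity for every $j>d$. If $j$ were the first index with $z_j\ne z_j'$, we would have

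$$\eta_j|z_j-z_j'|\ge4\eta_j/D_j>2\sum_{l>j}\eta_l,$$

which contradicts $\Phi(z)=\Phi(z')$. The map is therefore a homeomorphism of $G$ onto a compact set.

The function $x$ is bounded, so by (S) we may take it continuous and $1$-periodic. Hence $x(t)=\Phi(z(t))$, where $z$ is continuous and $1$-periodic and $(e_1(t),z(t))\in G$ for all $t$. For $j\le d$, lemma 3 gives $z_j=\omega_je_{u_j}$ with $u_j\in\Lambda$.

For $j>d$, (11) shows that $z_j^{D_j}$ is a constant multiple of some $e_N$. By continuity and periodicity, $z_j=\omega_je_{u_j}$ with $u_j=N/D_j\in\mathbf Z$. Finally, $\sum_{j>d}\eta_j\omega_je_{u_j}$ is a complex component of $x$. Its coefficient at any $u_j$, $j>d$, is non zero, because the first term with that frequency outweighs all the later ones. So $u_j\in\Lambda$, and (12) holds. ■

The integrands in (b) satisfy all the hypotheses of the existence theorem on $L^1_0$ in [1]. Theorems 2 and 4(a) give at once the following characterization.

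**COROLLARY 5.** *$\Lambda$ has property $(E_\infty)$ if and only if it satisfies (A.C.).*

## Non convex problems with frequencies of regular growth.

We now decide (A.C.) for explicit sequences, starting with a reduction.

Consider a finitely solvable system, and let $\mu_m$ solve its first $m$ equations in $\Lambda$. Passing to a subsequence, we may assume that each unknown is of one of two kinds:

- *fixed*: $\mu_{m,j}$ is eventually constant;
- *moving*: eventually $\mu_{m,j}=\varepsilon_j\lambda_{k(m,j)}$, with $\varepsilon_j=\pm1$ and $k(m,j)\to\infty$.

We may also assume that each difference $k(m,j)-k(m,j')$ is eventually constant or tends to $\pm\infty$. The first alternative divides the moving unknowns into classes. In a class $C$ we have eventually $k(m,j)=k_C(m)+h_j$, with $h_j\in\mathbf Z$.

To an equation $a\cdot u=b$ of the system and a class $C$ we attach the Laurent polynomial

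$$Q_C(T)=\sum_{j\in C}a_j\varepsilon_jT^{h_j}.$$

We call $\sum_{j\in C}a_j\mu_{m,j}$ the *contribution* of $C$. Only finitely many classes occur in the equation, and the sum of their contributions is eventually constant.

**THEOREM 6.** *If $\lambda_{k+1}/\lambda_k\to\theta$, where $\theta$ is transcendental or $+\infty$, then $\Lambda$ satisfies (A.C.). Hence it has property $(E_n)$ for every $n\le\infty$.*

*Proof.* A class with $Q_C=0$ eventually contributes $0$. If $Q_C\ne0$ has highest exponent $h$, the hypothesis on $\theta$ shows that the contribution of $C$ is asymptotic to a non zero multiple of $\lambda_{k_C(m)+h}$. Among the classes with $Q_C\neq0$, the one with the largest $k_C(m)$ would dominate the others and make the sum unbounded.

So $Q_C=0$ for every class and every equation. Give the fixed unknowns their eventual values, and put $u_j=\varepsilon_j\lambda_1$ for the moving ones. This solves the system. ■

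Suppose now that

$$\lambda_k=c\theta^k+O(1),\qquad c>0,\quad\theta>1\text{ algebraic of degree }d.\tag{13}$$

Let $P(T)=\sum_{l=0}^dp_lT^l$ be the minimal polynomial of $\theta$ over $\mathbf Z$. The integers $\delta_k=\sum_l p_l\lambda_{k+l}$ are bounded. A *limit recurrence* is a system

$$\sum_{l=0}^dp_lu_{j+l}=\beta_j,\qquad j\in\mathbf Z,\tag{14}$$

where $\beta_j=\lim_m\delta_{k_m+j}$ for all $j$, along some sequence $k_m\to\infty$. At least one exists, by a diagonal argument.

**THEOREM 7.** *Assume (13), and let $2d+2\le n\le\infty$. The following are equivalent:*

*(i) $\Lambda$ satisfies (A.C.);*

*(ii) $\Lambda$ has property $(E_n)$;*

*(iii) every limit recurrence is solvable in $\Lambda$.*

*Moreover, for all sufficiently large $K$, these properties fail for the set $\{\pm\lambda_k:k\ge K\}$.*

*Proof.* (i) implies (ii) by theorem 2. A limit recurrence is finitely solvable, by $u_j=\lambda_{k_m+j}$. It has at most $d$ degrees of freedom, since $p_0p_d\ne0$. So (ii) implies (iii) by theorem 4.

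Assume (iii), and apply the reduction above to a finitely solvable system. We may suppose that $\delta_{k_C(m)+j}\to\beta_j^C$ for all $C$ and $j$. Let $v^C$ be a solution in $\Lambda$ of the corresponding limit recurrence.

In a given equation, the class $C$ contributes $cQ_C(\theta)\theta^{k_C(m)}+O(1)$. The sum of the contributions is bounded, so $Q_C(\theta)=0$ for every $C$. Thus $Q_C(T)=P(T)\sum_hs_hT^h$, with finitely many rational coefficients $s_h$. For large $m$,

$$\sum_{j\in C}a_j\mu_{m,j}=\sum_hs_h\delta_{k_C(m)+h}=\sum_hs_h\beta_h^C=\sum_{j\in C}a_j\varepsilon_jv^C_{h_j}.$$

The values $u_j=\varepsilon_jv^C_{h_j}$, together with the eventual values of the fixed unknowns, therefore solve the system. This proves (i).

For the last assertion, note that deleting finitely many frequencies does not change the limit recurrences. Suppose that $u_j=\varepsilon_j\lambda_{k_j}$ solves (14), with all $k_j\ge K$. The numbers $y_j=\varepsilon_j\theta^{k_j-K}$ satisfy

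$$\Big|\sum_lp_ly_{j+l}\Big|\le C_0\theta^{-K},$$

where $C_0$ does not depend on $j$, on $K$ or on the solution.

The non zero sums $\sum_{l=0}^d\pm p_l\theta^{h_l}$, with integers $h_l\ge0$, are bounded away from zero. Indeed, given a sequence of such sums, pass to a subsequence with fixed signs and group the exponents into classes as above. Each class contributes a constant times a non negative power of $\theta$, and the highest class with a non zero constant dominates.

Consequently, if $K$ is large, $\sum_lp_ly_{j+l}=0$ for all $j\in\mathbf Z$. Let $F$ be the splitting field of $P$, and let $\theta_1,\dots,\theta_d$ be its roots. Then $y_j=\sum_sA_s\theta_s^j$ with $A_s\in F$. Fix $s$ with $A_s\ne0$. Inverting a Vandermonde matrix, we can write $A_s\theta_s^j$ as a fixed linear combination of $y_j,\dots,y_{j+d-1}$.

At a place $w$ of $F$ with $|\theta|_w\le1$, we have $|y_j|_w\le1$ for all $j\in\mathbf Z$. Hence $|\theta_s|_w=1$ there, and

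$$\{w:|\theta_s|_w\ne1\}\subset\{w:|\theta|_w>1\}\subsetneq\{w:|\theta|_w\ne1\}.$$

The last inclusion is strict by the product formula. But $\theta$ and $\theta_s$ are Galois conjugates, so the two outer sets have the same finite cardinality. This is a contradiction, and (iii) fails. ■

**COROLLARY 8.**

*(a) Let $\theta>1$. The sets $\{\pm\lfloor\theta^k\rfloor:k\ge K\}$ have property $(E_n)$ for all $K\ge1$ and all finite $n$ if and only if $\theta$ is transcendental.*

*(b) The Lucas set $\pm\{1,2,3,4,7,11,\dots\}$ has property $(E_n)$ for every $n$.*

*(c) Property $(E_n)$ fails for the Fibonacci set $\pm\{1,2,3,5,8,\dots\}$ when $n\ge6$. For an integer $b\ge2$, it fails for $\pm\{1,b,b^2,\dots\}$ when $n\ge4$. If $0$ is adjoined, these sets have property $(E_n)$ for every $n$.*

*Proof.* Part (a) follows from theorems 6 and 7.

For the Lucas and Fibonacci sets the only limit recurrence is $u_{j+2}=u_{j+1}+u_j$. The Lucas numbers, with $L_0=2$ and $L_1=1$, satisfy $L_{-j}=(-1)^jL_j$. So $u_j=L_j$, $j\in\mathbf Z$, is a solution in the Lucas set, which proves (b).

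A solution in the Fibonacci set would satisfy $|u_j|\to\infty$ and $u_{j+1}/u_j\to(1+\sqrt5)/2$ as $j\to+\infty$. For large $j$, the numbers $u_j,u_{j+1}$ would be consecutive Fibonacci numbers up to a common sign. Running the recurrence backwards would then reach $0$, which is not in the set.

For the powers of $b$, the limit recurrence $u_{j+1}=bu_j$, $j\in\mathbf Z$, has only the zero solution in integers. In both cases the zero solution becomes admissible when $0$ is adjoined. ■

We end this section by showing that the obstruction can already appear for a scalar polynomial integrand.

**THEOREM 9.** *Let $\Lambda=\pm\{2,3,5,8,13,\dots\}$ and $f(v)=v^4-v^3$. Then $I_f$ has no minimum on $L^1_\Lambda(0,1,\mathbf R)$.*

*Proof.* Put $\varphi=(1+\sqrt5)/2$ and $\rho=1/\varphi$. The positive frequencies are $F_k=(\varphi^k-(-\rho)^k)/\sqrt5$, $k\ge3$.

A relation $\sum\pm F_{k_l}=0$ with at most four terms holds if and only if $\alpha=\sum\pm\varphi^{k_l}$ equals its conjugate. In that case $\alpha$ is a rational integer of modulus at most $4\rho^3<1$. So the relation is equivalent to $\alpha=0$.

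Such relations are therefore invariant under the shift $F_k\mapsto F_{k+2}$. By (Z), Fourier series in our space converge in $L^4$, so shifting the frequencies in this way preserves $I_f$.

Suppose that there is a minimizer. It is not $0$: the function $w=\operatorname{Re}(e_2+e_3+e_5)$ has $\int w^3>0$, so $I_f(\varepsilon w)<0$ for small $\varepsilon>0$. After a shift we obtain a minimizer $y$ whose lowest positive frequency $F_k$ has $k\ge5$. Put $y_j=\hat y(F_{k+j})$, so that $y_0\ne0$. The Euler equation is

$$4\widehat{y^3}(\lambda)=3\widehat{y^2}(\lambda),\qquad\lambda\in\Lambda.$$

We use it at $F_{k-2}$, $F_{k-1}$ and $F_k$. After conjugation, this requires all representations of $\varphi^2$, $\varphi$ and $1$ as sums of two or three terms $\pm\rho^j$, $j\ge0$. These are read off from the values $\rho^j\approx1,\ 0.618,\ 0.382,\ 0.236,\dots$.

The only representation of $\varphi^2$ is $1+1+\rho$. It corresponds to $F_{k-2}=2F_k-F_{k+1}$ and gives $y_0^2\bar y_1=0$. So $y_1=0$, and from now on we discard the terms $\pm\rho$.

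The remaining representations of $\varphi$ are $1+1-\rho^2$ and $1+\rho^2+\rho^3$. They correspond to

$$F_{k-1}=F_{k+2}-2F_k=F_{k+3}-F_{k+2}-F_k$$

and give $3y_2\bar y_0^2+6y_3\bar y_2\bar y_0=0$. Hence $2|y_2y_3|=|y_2y_0|$.

The remaining representations of $1$ are the trivial ones $1+\rho^j-\rho^j$, and $\rho^2+\rho^2+\rho^3$. The last corresponds to $F_k=2F_{k+2}-F_{k+3}$. Thus

$$y_0\Big(3|y_0|^2+6\sum_{j>0}|y_j|^2\Big)+3y_2^2\bar y_3=0.$$

The second term has modulus $\frac32|y_2|^2|y_0|$, which is strictly less than that of the first. This is a contradiction. ■

## Final considerations.

Existence theorems without convexity in one variable, such as those of Neustadt [7], Aumann and Perles [8], Caligaris [1], and Cellina and Colombo [9], rest on Lyapunov's convexity theorem. Kingman and Robertson [10] and Knowles [11] extended that theorem to infinitely many linear constraints. Their condition requires a non zero admissible function supported in each set of positive measure. In the spaces considered here this condition fails and the convexified problem can have a strictly smaller value. We know of no earlier general existence theorem for non convex integrands on these spaces.

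Several ingredients have precedents. Lemma 1 is a variant of [6]. Separating large coefficients from a Gaussian remainder is a familiar way to describe limits in law, used for instance in [12]; closure results for polynomials in independent variables are proved in [13]. The influence of arithmetic on lacunary series is known in the study of metric unconditionality [14] and of large deviations [15]. The grouping of unknowns into classes, with the distinction between algebraic and transcendental ratios, is close to the analysis of regular sequences by Lambotte and Point [16].

The point added here is that, under (A.C.), the Young measure of a minimizing sequence is an exact average of admissible functions, while a failure of (A.C.) can be encoded in an integrand.

Two questions remain open. For an arbitrary lacunary set, we do not know whether $(E_n)$ for all finite $n$ implies (A.C.); theorem 4 gives the solvability only of systems with finitely many degrees of freedom. We also do not know the least dimension in which existence fails under (13). Theorem 9 shows that it can be $1$, but the scalar problem for the powers of $2$ is not decided.
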